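\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\diag}{diag}

\title{Low-rank commutators and exponential singular value decay\\ for generalized Lyapunov equations with integer data}
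\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the singular values of the solution to $AX+XA^T-\sum_i N_iXN_i^T=cc^T$ decay, in the worst case over unit vectors $c$ and uniformly in the dimension. The equations are assumed to be uniformly bounded and uniformly stable, with coefficients that are integer matrices up to scalar factors bounded away from zero. We bound the singular values from above and below by the growth of a multivariate Krylov space, and deduce a gap: the decay is either exponential or no faster than $e^{-C\sqrt j}$. If the span of the identity and the coefficients is closed under transposition, exponential decay forces low-rank commutators. If in addition $A$ is unreduced tridiagonal and the $N_i$ have bounded bandwidth, the decay is exponential if and only if all coefficients commute, up to bounded rank, with one unreduced matrix of bounded bandwidth. In this form, the low-rank commutation hypothesis of Jarlebring, Mele, Palitta and Ringh is thus necessary. We also prove, without integrality, that their extended Krylov method converges geometrically from a starting block whose width is independent of the dimension and the tolerance. This holds for coercive, banded, low-rank commuting generalized Sylvester equations whose Sylvester coefficients are unreduced and symmetric positive definite.

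\medskip\noindent{\bfseries Mathematics Subject Classification (2020)}\enspace 15A24 $\cdot$ 65F45 $\cdot$ 65F55 $\cdot$ 16P90
\end{abstract}

\section{Introduction}
Given $A,N_1,\dots,N_m\in\RR^{n\times n}$, define the operators
\[
 \cL(X):=AX+XA^T,\qquad \Pi(X):=\sum_{i=1}^m N_iXN_i^T,\qquad \cT:=\cL-\Pi .
\]
We are interested in the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ of the solution to the \emph{generalized Lyapunov equation}
\begin{equation}\label{eq:lyap}
 \cT(X)=cc^T,\qquad \|c\|=1 .
\end{equation}
Its solutions are the Gramians of bilinear and stochastic control systems \cite{BD}. A positive semidefinite right-hand side of rank $r$ leads to a sum of $r$ such solutions. Since $n$ is large in applications, the relevant estimates are those that do not depend on $n$.

Jarlebring, Mele, Palitta and Ringh \cite{JMPR} singled out the equations for which the commutators $[A,N_i]=AN_i-N_iA$ have low rank, and designed an extended Krylov method for them. Their rank bound \cite[Theorem~2.4]{JMPR} does not use the commutators, and they observed faster decay than it predicts. They also raised the problem of classifying the equations that their approach can solve. We ask whether low-rank commutation is one favourable structure among many, or whether fast decay requires it.

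Put $A_0:=A$ and $A_i:=N_i$ for $i\ge1$. For $H\ge1$, we call the coefficients \emph{$H$-admissible} if
\begin{itemize}
\item[(H1)] $\|A_i\|\le H$ for $i=0,\dots,m$;
\item[(H2)] $\cT(P)\succeq I$ for some $P$ with $0\prec P\preceq HI$;
\item[(H3)] each $A_i$ is an integer matrix times a real number $\tau_i\ge 1/H$.
\end{itemize}
Condition (H2) is a quantitative form of the usual stability hypotheses, which include $\rho(\cL^{-1}\Pi)<1$. Condition (H3) covers matrices assembled from rational stencils, and our lower bounds are false without it (Section~\ref{sec:sharp}). Some results also need
\begin{equation}\label{eq:transp}
 A_i^T\in\spn(I,A_0,\dots,A_m),\qquad i=0,\dots,m,
\end{equation}
which holds, e.g., for symmetric or skew-symmetric coefficients.

Consider a family of $H$-admissible equations of arbitrary sizes, with $m$ and $H$ fixed. Let $\bs_j$ be the supremum of $\sigma_j(X)$ over the family and over $c$. We prove the following.
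\begin{itemize}
\item The decay of $\bs_j$ is determined, up to constants, by the dimensions of the spaces spanned by products of the coefficients applied to one vector (Theorem~\ref{thm:twosided}).
\item Either $\bs_j$ decays exponentially, or $\bs_j\ge e^{-C\sqrt j}$ for every $j$, with an explicit $C=C(m,H)$ (Theorem~\ref{thm:gap}). The exponent $1/2$ is attained.
\item Under \eqref{eq:transp}, the decay is exponential if and only if each equation has a matrix $Z$ such that all $[Z,A_i]$ have bounded rank and a block Krylov space of $Z$ of bounded width accounts for all the coefficients (Theorem~\ref{thm:main}).
\item If moreover $A$ is unreduced tridiagonal and the $N_i$ have bounded bandwidth, the criterion involves only commutators (Theorem~\ref{thm:tridiag}).
\end{itemize}
The setting of \cite{JMPR} is the case $Z=A$. For banded coercive problems in that setting we obtain a convergence theorem for their method.

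For $m=0$ the decay is well understood through rational approximation, see, e.g., \cite{BT}. For $m\ge1$, low-rank approximability is known when the $N_i$ have low rank \cite{BB}. Kressner and Uschmajew \cite{KU} derive algebraic rates for general operators by weighing the convergence of an iteration against the growth of its ranks, and our upper bound is their argument. The lack of a general theory is noted in \cite{PK,BKR}, and \cite{Sim26} is a recent survey of the area. We are not aware of earlier results that deduce structure of the coefficients of a multiterm equation from the decay.

Several of our tools come from other fields. The lower bound plays an analytic estimate against the integrality of a determinant, as in the P\'olya--Carlson theorem \cite{Carlson}. The algebraic steps use Bergman's gap lemma \cite{KL} and the Small--Stafford--Warfield theorem \cite{SSW}. The treatment of band matrices is a finite analogue of the Burchnall--Chaundy argument for commuting differential and difference operators \cite{BC,vMM}.

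Section~\ref{sec:rank} contains the two-sided bounds, and Section~\ref{sec:structure} the gap and the characterization by commutators. Krylov methods are analysed in Section~\ref{sec:krylov}. Examples follow in Section~\ref{sec:ex} and concluding remarks in Section~\ref{sec:conc}.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $e_j$ is a coordinate vector, and $\sigma_j(X)=0$ for $j>n$. A \emph{word} of length $|w|=t$ is a formal product $w=A_{i_1}\cdots A_{i_t}$. We use the same symbol for its value, and the empty word has value $I$. For a subspace $\cS$ we set
\[
 \cG_k(\cS):=\sum_{|w|\le k}w\cS,\qquad \cK_k(Z,\cS):=\sum_{t=0}^kZ^t\cS,\qquad g(k):=\max_{c\in\RR^n}\dim\cG_k(c),
\]
where a vector stands for its span. There are at most $(m+2)^k$ words of length at most $k$. For a family, the \emph{growth function} $g(k)$ is also maximized over the members. A matrix has bandwidth $a$ if its entries vanish for $|i-j|>a$. It is \emph{unreduced} of bandwidth $a\ge1$ if, in addition, all entries with $|i-j|=a$ are nonzero.

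\section{Representation and numerical rank of the solution}\label{sec:rank}

\subsection{Representation as a sum of Gram matrices}
Assume (H2). Then $AP+PA^T\succ0$, so the spectrum of $A$ lies in the open right half-plane and $\cL^{-1}(Y)=\int_0^\infty e^{-tA}Ye^{-tA^T}dt$. The operator $\cL^{-1}\Pi$ preserves the order on Hermitian matrices, and $\cL^{-1}\Pi(P)\preceq P-\cL^{-1}(I)\prec P$. Hence $\rho(\cL^{-1}\Pi)<1$, and $\cT^{-1}$ is order preserving. In particular $0\preceq X\preceq P$. The Neumann series of \cite[Theorem~2.1]{JMPR} takes the form
\begin{equation}\label{eq:series}
 v^TXv=\sum_{j\ge0}\ \sum_{i_1,\dots,i_j}\int_{(0,\infty)^{j+1}}
 \bigl(v^Te^{-t_0A}N_{i_1}e^{-t_1A}\cdots N_{i_j}e^{-t_jA}c\bigr)^2dt .
\end{equation}
The next lemma shows that a direction in which $X$ is small is almost orthogonal to all short words applied to $c$. It is essential that the exponent does not depend on the word.

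\begin{lemma}\label{lem:word}
Assume (H1) and (H2), and let $X$ solve \eqref{eq:lyap}. For every word $w$ and every unit vector $v\in\RR^n$,
\[
 |v^Twc|\le(4H)^{|w|+1}(v^TXv)^{1/6}.
\]
\end{lemma}
\begin{proof}
Write $w=A^{p_0}N_{i_1}A^{p_1}\cdots N_{i_j}A^{p_j}$ and $k=|w|$, so that $\sum_l(p_l+1)=k+1$. Let $\varrho=1/(2H)$ and $\phi_{p,z}(x)=x^p/(1+zx)^{p+1}$. The function
\[
 G(z):=v^T\phi_{p_0,z}(A)N_{i_1}\phi_{p_1,z}(A)\cdots N_{i_j}\phi_{p_j,z}(A)c
\]
is holomorphic near the disc $|z|\le\varrho$, and $G(0)=v^Twc$. On this disc $\|(I+zA)^{-1}\|\le2$, so $|G|\le(4H)^{k+1}$.

Now let $z=\varrho e^{i\vartheta}$ with $|\vartheta|\le\pi/3$. Then $\phi_{p,z}$ is strictly proper with its pole in the open left half-plane. It is therefore the Laplace transform of some $f_p\in L^1\cap L^2(0,\infty)$, and $\phi_{p,z}(A)=\int_0^\infty f_p(t)e^{-tA}dt$. For real $\omega$ and $y=\varrho\omega$,
\[
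 |1+i\omega z|^2=(y-\sin\vartheta)^2+\cos^2\vartheta=(1-y\sin\vartheta)^2+y^2\cos^2\vartheta\ge\tfrac14\max(1,y^2).
\]
By Plancherel's theorem,
\[
 \|f_p\|_{L^2}^2\le\frac{4^{p+1}\varrho^{-2p}}{2\pi}\int_\RR\frac{d\omega}{\max(1,\varrho^2\omega^2)}
 =\frac2\pi\,4^{p+1}\varrho^{-2p-1}\le(4H)^{2p+2}.
\]
The value $G(z)$ is the integral of $\prod_lf_{p_l}(t_l)$ against one of the functions that are squared in \eqref{eq:series}. The Cauchy--Schwarz inequality gives $|G(z)|\le(4H)^{k+1}(v^TXv)^{1/2}$. This bound holds on one third of the circle $|z|=\varrho$. Since $\log|G(0)|$ is at most the mean of $\log|G|$ over the circle, the claim follows.
\end{proof}

\subsection{Two-sided bounds}
From now on, $K:=6\log\bigl(4(m+2)^3H^4\bigr)$.

\begin{thm}[Decay and growth]\label{thm:twosided}
For $H$-admissible coefficients and every $k\ge0$,
\begin{equation}\label{eq:twosided}
 \bs_{g(k)+1}\le He^{-(k+1)/(8H^4)},\qquad
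 \bs_{\lfloor g(k)/2\rfloor+1}\ge e^{-K(k+1)} .
\end{equation}
The first inequality does not need (H3).
\end{thm}
\begin{proof}
It suffices to treat a single equation. Let $h=1/(4H^3)$ and $\theta=1-1/(8H^4)$. We have
\[
 (I-h\cT)(Y)=(I-hA)Y(I-hA)^T+h\Pi(Y)-h^2AYA^T .
\]
If $-P\preceq Y\preceq P$, it follows that
\[
 \pm(I-h\cT)(Y)\preceq P-h\cT(P)+2h^2APA^T\preceq P-\tfrac h2I\preceq\theta P .
\]
The matrix $X_k=h\sum_{t=0}^k(I-h\cT)^t(cc^T)$ has its range in $\cG_k(c)$, and $X-X_k=(I-h\cT)^{k+1}(X)$. Hence $\|X-X_k\|\le H\theta^{k+1}$, which proves the first inequality.

For the second, let $d=g(k)$. There are words $w_1,\dots,w_d$ of length at most $k$ such that some $d\times d$ minor of $(w_1y,\dots,w_dy)$ is a nonzero polynomial in $y$. This polynomial is homogeneous of degree $d$. Let $\prod_iy_i^{d_i}$ be one of its monomials. By the Combinatorial Nullstellensatz \cite[Theorem~1.2]{Alon}, it is nonzero at a point with $y_i\in\{0,\dots,d_i\}$. We fix this integer vector $y$, which satisfies $\|y\|\le d$ whatever $n$ is, and take $c=y/\|y\|$.

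Divide each $w_ly$ by the product of the numbers $\tau_i$ over the letters of $w_l$. The resulting columns form an integer matrix $W\in\RR^{n\times d}$ of rank $d$, with
\[
 \sigma_1(W)\le d^{3/2}H^{2k}.
\]
Let $j=\lfloor d/2\rfloor+1$. We apply Lemma~\ref{lem:word} to the unit vectors orthogonal to the first $j-1$ eigenvectors of $X$. The min--max principle gives
\[
 \sigma_j(W)\le d^{3/2}H^k(4H)^{k+1}\sigma_j(X)^{1/6}.
\]
On the other hand, $\det(W^TW)$ is a positive integer. Thus $\sigma_1(W)\ge1$ and $\sigma_1(W)^{j-1}\sigma_j(W)^{d-j+1}\ge1$. As $j-1\le d-j+1$ and $d\le(m+2)^k$, we obtain
\[
 1\le\sigma_1(W)\sigma_j(W)\le\bigl(4(m+2)^3H^4\bigr)^{k+1}\sigma_j(X)^{1/6}. \qedhere
\]
\end{proof}

In other words, for small $\varepsilon$ the worst-case rank needed for accuracy $\varepsilon$ lies between $\frac12g(k_1)$ and $g(k_2)$, where $k_1$ and $k_2$ are both proportional to $\log(1/\varepsilon)$. For admissible data, compressibility comes from exact linear dependencies among the words.

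\section{Structure forced by fast decay}\label{sec:structure}

\subsection{A gap in the decay rates}
We begin with a standard fact on locally linearly dependent operators, cf.\ \cite{BS}. It turns dependencies at one vector into relations up to low rank.

\begin{lemma}\label{lem:lld}
Suppose that $\dim\cG_k(c_*)=g(k)$. If $E$ is a linear combination of words of length at most $k$ and $Ec_*=0$, then $\Range(E)\subseteq\cG_k(c_*)$.
\end{lemma}
\begin{proof}
Let $w_1c_*,\dots,w_dc_*$ be a basis of $\cG_k(c_*)$, with $|w_l|\le k$. For any $y$ and $t\ne0$, the $d+1$ vectors $w_l(c_*+ty)$ and $Ey=t^{-1}E(c_*+ty)$ lie in $\cG_k(c_*+ty)$. They are therefore dependent, and remain so as $t\to0$.
\end{proof}

Bergman's lemma \cite[Lemma~2.4]{KL} concerns a set of words over a finite alphabet that contains all contiguous subwords of its elements. If such a set has at most $t$ words of length $t$ for some $t\ge1$, then it has at most $t^3$ words of each length $\ge t$.

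\begin{proposition}\label{prop:linear}
Let $A_0,\dots,A_m$ be any real matrices. If $g(k)<\binom{k+2}2$ for some $k\ge1$, then $g(t)\le(k+1)^5t$ for all $t\ge1$.
\end{proposition}
\begin{proof}
Let $d=g(k)$, and choose $c_*$ such that $\cU=\cG_k(c_*)$ has dimension $d$. Order the words by length and then lexicographically. Call a word $u$ with $|u|\le k$ redundant if $uc_*$ is a combination of vectors $u'c_*$ with $u'<u$. Exactly $d$ words of length at most $k$ are not redundant, and the empty word is one of them.

Let $\mathcal W$ be the set of words with no redundant contiguous subword. Since $d<\sum_{t=0}^k(t+1)$, there is $1\le t_0\le k$ such that $\mathcal W$ has at most $t_0$ words of length $t_0$. By Bergman's lemma, it has at most $d+k^3t$ words of length at most $t$.

Given $c$, put $\cS=\spn(c)+\cU$. Suppose that $w=w_1uw_2$ with $u$ redundant. By Lemma~\ref{lem:lld}, $u$ is a combination of smaller words plus a matrix with range in $\cU$. Hence
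\[
 w\cS\subseteq\sum_{u'<u}w_1u'w_2\cS+w_1\cS ,
\]
and all words on the right precede $w$. By induction, $\cG_t(\cS)$ is the sum of the spaces $w\cS$ with $w\in\mathcal W$ and $|w|\le t$. Therefore $g(t)\le(d+1)(d+k^3t)\le(k+1)^5t$, where we used $d+1\le(k+1)^2$.
\end{proof}

Consequently, one sufficiently small worst-case singular value forces exponential decay of all the others.

\begin{thm}[Gap]\label{thm:gap}
Let the coefficients be $H$-admissible, and suppose that $\bs_j<e^{-3K\sqrt j}$ for one index $j\ge1$. Then $g(k)<\binom{k+2}2$ for $k=\lceil2\sqrt j\rceil-1$, and
\[
 \bs_i\le2H\exp\Bigl(-\frac{i}{2000\,H^4j^{5/2}}\Bigr)\qquad\text{for all }i\ge1 .
\]
\end{thm}
\begin{proof}
We have $2\sqrt j\le k+1\le3\sqrt j$. If $g(k)\ge\binom{k+2}2$, then $g(k)/2>j$, and \eqref{eq:twosided} gives $\bs_j\ge e^{-3K\sqrt j}$, contrary to the hypothesis. So Proposition~\ref{prop:linear} applies, and $g(t)\le\Lambda t$ with $\Lambda=(k+1)^5$. Take $t=\lfloor(i-1)/\Lambda\rfloor$, so that $t+1\ge i/\Lambda$. Using \eqref{eq:twosided} if $t\ge1$, and $\bs_i\le H$ if $t=0$, we get
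\begin{equation}\label{eq:expdecay}
 \bs_i\le2He^{-i/(8\Lambda H^4)} .
\end{equation}
It remains to note that $8\Lambda\le1944\,j^{5/2}$.
\end{proof}

\subsection{Krylov subspaces and low-rank commutators}
Let $Z\in\RR^{n\times n}$ and $\ell\ge1$. We say that a subspace $\cS$ is \emph{$\ell$-closed for $Z$}, with respect to the matrices $A_i$, if
\begin{subequations}\label{eq:closed}
\begin{align}
 \Range([Z,A_i])&\subseteq\cS,\label{eq:closedA}\\
 A_i\cS&\subseteq\cK_\ell(Z,\cS)\label{eq:closedB}
\end{align}
\end{subequations}
for all $i$. When $\dim\cS$ is small, \eqref{eq:closedA} is low-rank commutation. The following variant of \cite[Theorem~3.5]{JMPR} shows that a basis of $\cS$ is a starting block that never has to be enlarged.

\begin{lemma}\label{lem:closed}
Let $\cS$ be $\ell$-closed for $Z$, and let $q$ be a polynomial of degree at most $t$ with $q(Z)$ invertible. Then
\[
 A_i\,q(Z)^{-1}\cK_t(Z,\cS)\subseteq q(Z)^{-1}\cK_{t+\ell}(Z,\cS).
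\]
In particular, $\cG_k(\cS)\subseteq\cK_{k\ell}(Z,\cS)$.
\end{lemma}
\begin{proof}
The identity
\begin{equation}\label{eq:leibniz}
 [Z^t,A_i]=\sum_{l=0}^{t-1}Z^{t-1-l}[Z,A_i]Z^l
\end{equation}
shows that $\Range([p(Z),A_i])\subseteq\cK_t(Z,\cS)$ if $\deg p\le t$. Together with \eqref{eq:closedB}, this gives the case $q=1$. The general case follows from $q(Z)A_iq(Z)^{-1}=A_i+[q(Z),A_i]q(Z)^{-1}$.
\end{proof}

Closed subspaces of bounded dimension thus imply linear growth. To prove the converse we use the theorem of Small, Stafford and Warfield \cite{SSW} in the following form. Let $R$ be a finitely generated algebra over a field, in which the words of length at most $t$ span a space of dimension $O(t)$. Suppose that $R$ is semiprime, i.e., $xRx=0$ implies $x=0$. Then $R$ is a finitely generated module over its centre.

\begin{thm}[Necessity of low-rank commutators]\label{thm:inverse}
For all $m$ and $k\ge1$ there is an integer $\ell$ with the following property. Let $A_0,\dots,A_m$ be real matrices of any size that satisfy \eqref{eq:transp} and $g(k)<\binom{k+2}2$. Then there is a symmetric matrix $Z$, which is a polynomial of degree at most $\ell$ in the $A_i$, such that every vector lies in a subspace of dimension at most $\ell$ that is $\ell$-closed for $Z$. In particular, $\rank[Z,A_i]\le\ell$ for all $i$.
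\end{thm}
\begin{proof}
Suppose that for every $\ell=1,2,\dots$ there is a tuple of matrices, of size $n_\ell$, for which the conclusion fails. Fix a nonprincipal ultrafilter on the indices $\ell$, and identify sequences that agree on one of its sets. Real sequences then form a field $\FF$, and sequences of $n_\ell\times n_\ell$ matrices form an $\FF$-algebra. The sequences of bounded rank form an ideal that is stable under transposition. In the quotient by this ideal, let $R$ be the unital $\FF$-algebra generated by $A_0,\dots,A_m$. By \eqref{eq:transp}, $R$ is stable under transposition.

Let $\Lambda=(k+1)^5$. By Proposition~\ref{prop:linear} and Lemma~\ref{lem:lld}, any $\Lambda t+1$ words of length at most $t$ have, in each tuple, a nontrivial linear combination of rank at most $\Lambda t$. The sequences of coefficients give a nontrivial relation in $R$. Hence these words span a space of dimension at most $\Lambda t$ over $\FF$.

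If $xRx=0$ with $x\in R$, then $xx^Tx=0$. Since $\rank(YY^TY)=\rank Y$ for every real matrix $Y$, we get $x=0$. Thus $R$ is semiprime, and it is generated over its centre by finitely many elements $r_1=1,r_2,\dots,r_p$.

Write each product $A_ir_l$ in terms of these generators, and let $\mathcal Y$ be the finite set of central coefficients that occur. The $\FF[\mathcal Y]$-span of the $r_l$ contains $1$ and is invariant under the $A_i$, so it is $R$. Each $y\in\mathcal Y$ is a root of $\xi^2-(y+y^T)\xi+yy^T$. Hence $R$ is also a finite module over the algebra generated by the elements $y+y^T$ and $yy^T$. This algebra is finitely generated, and its elements are central and symmetric. By Noether normalization it is finite over a polynomial subalgebra, and linear growth allows at most one variable. Therefore
\[
 R=\sum_{|u|\le L}\FF[z]\,u
\]
for some integer $L$ and some central symmetric $z$. (If $R$ has finite dimension, we take $z=0$.)

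Represent $z$ by a sequence of matrices $Z$ that are polynomials of bounded degree in the $A_i$. By \eqref{eq:transp} we may replace $Z$ by $(Z+Z^T)/2$. There is then an integer $L'\ge1$ such that, for infinitely many of our tuples, the matrices
\[
 [Z,A_i]\qquad\text{and}\qquad w-\sum_{|u|\le L}\gamma_{w,u}(Z)\,u,\quad |w|=L+1,
\]
all have rank at most $L'$, for suitable real polynomials $\gamma_{w,u}$ of degree at most $L'$. Let $\cU$ be the sum of their ranges. For any $c$, the space $\cG_L(\spn(c)+\cU)$ contains $c$ and is $L'$-closed for $Z$. Its dimension is bounded in terms of $m$, $L$ and $L'$. For large $\ell$ this contradicts the choice of the tuples.
\end{proof}

We can now state the main result.

\begin{thm}[Characterization of exponential decay]\label{thm:main}
For a family of $H$-admissible equations \eqref{eq:lyap}, with $m$ and $H$ fixed, the following are equivalent.
\begin{itemize}
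\item[(i)] There are $C,\delta>0$ such that $\bs_j\le Ce^{-\delta j}$ for all $j$.
\item[(ii)] $\bs_j<e^{-3K\sqrt j}$ for at least one $j$.
\item[(iii)] $g(k)<\binom{k+2}2$ for at least one $k\ge1$.
\end{itemize}
They follow from the next condition, and are equivalent to it if every member satisfies \eqref{eq:transp}.
\begin{itemize}
\item[(iv)] There is an $\ell$ such that every member has a matrix $Z$ for which each vector lies in an $\ell$-closed subspace of dimension at most $\ell$.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:gap}. The derivation of \eqref{eq:expdecay} used only (iii), so (iii) implies (i). By Lemma~\ref{lem:closed}, (iv) gives $g(k)\le\ell(k\ell+1)$ and hence (iii). The remaining implication is Theorem~\ref{thm:inverse}.
\end{proof}

For a given equation, $g(k)=\dim\cG_k(c)$ for almost every $c$. The inequality in (iii) can therefore be tested, in exact arithmetic, by one rank computation with a random vector.

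\subsection{Band matrices}
In general \eqref{eq:closedB} is an additional requirement. For band matrices it comes for free.

\begin{thm}\label{thm:band}
Let $Z$ be unreduced of bandwidth $a$, let $A_0,\dots,A_m$ be real matrices of bandwidth $b\ge1$, and put $s=\sum_i\rank[Z,A_i]$. For every $C\in\RR^{n\times r}$ there is a subspace $\cS\supseteq\Range(C)$ that is $\lceil b/a\rceil$-closed for $Z$, with
\[
 \dim\cS\le4a^2\bigl(2(2a+2b+1)s+1\bigr)(r+s).
\]
\end{thm}
\begin{proof}
If $n<2a$, take $\cS=\RR^n$ (or $\cS=\{0\}$ if $r+s=0$). So let $n\ge2a$ and $\ell=\lceil b/a\rceil$. For an interval $J$ of indices, let $\cE_J=\spn\{e_j:j\in J\}$. Let $J^{(t)}$ be $J$ extended by $ta$ indices on each side, within $\{1,\dots,n\}$. If $|J|\ge2a$, each new coordinate vector can be solved for in turn from some $Ze_j$, because $Z$ is unreduced. Hence
\begin{equation}\label{eq:spread}
 \cK_t(Z,\cE_J)=\cE_{J^{(t)}} .
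\end{equation}

Call $j$ bad if $[Z,A_i]e_j\ne0$ for some $i$, and good otherwise. Distinct columns of $[Z,A_i]$ whose indices are congruent modulo $2a+2b+1$ have disjoint supports. So there are $n_0\le(2a+2b+1)s$ bad indices. Partition $\{1,\dots,n\}$ into at most $2n_0+1$ intervals, each of which is a single bad index or consists of good indices.

To each such $J$ we attach an interval $F$ of length $2a$ and an integer $t\ge0$ with $J\subseteq F^{(t)}$. If $|J|\le2a$, take $F\supseteq J$ and $t=0$. Otherwise centre $F$ in $J$, so that the two margins differ by at most one, and take $t$ minimal. In this case $F^{(t-1)}\subseteq J$ consists of good indices. By \eqref{eq:leibniz}, in both cases
\[
 A_ip(Z)f=p(Z)A_if\qquad\text{for }f\in\cE_F,\ \deg p\le t .
\]
By \eqref{eq:spread} we also have $A_i\cE_F\subseteq\cK_\ell(Z,\cE_F)$. Therefore every space $p(Z)\cE_F$ with $\deg p\le t$ satisfies \eqref{eq:closedB}.

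Again by \eqref{eq:spread}, a vector in $\cE_J$ can be written as $\sum_{j\in F}p_j(Z)e_j$ with $\deg p_j\le t$. It lies in $\sum_{j\in F}p_j(Z)\cE_F$, which has dimension at most $4a^2$. Property \eqref{eq:closedB} is preserved under sums. Thus every vector lies in a space of dimension at most $4a^2(2n_0+1)$ with this property. Let $\cS$ be the sum of these spaces for the columns of $C$ and for bases of the ranges of the commutators.
\end{proof}

\begin{remark}\label{rmk:lowrank}
Perturbations of bounded rank are harmless. Let $\tilde Z=Z+E$ and $\tilde A_i=A_i+E_i$. Append to $C$ bases of the ranges of $E$, $E_i$ and $[\tilde Z,\tilde A_i]$. The resulting $\cS$ satisfies $\cK_t(\tilde Z,\cS)=\cK_t(Z,\cS)$, and so it is closed for $\tilde Z$ with respect to the $\tilde A_i$. All three test problems of \cite{JMPR} have this form with $\tilde Z=A$.
\end{remark}

For tridiagonal $A$ we obtain a criterion in which only commutators appear.

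\begin{thm}\label{thm:tridiag}
Consider a family of $H$-admissible equations satisfying \eqref{eq:transp}, in which $A$ is unreduced tridiagonal and the $N_i$ have bandwidth $b\ge1$, with $m$, $H$ and $b$ fixed. Then $\bs_j$ decays exponentially if and only if every member has an unreduced band matrix $Z$ whose bandwidth, and the ranks of
\[
 [Z,A],\ [Z,N_1],\ \dots,\ [Z,N_m],
\]
are bounded uniformly over the family.
\end{thm}
\begin{proof}
Sufficiency follows from Theorems~\ref{thm:band} and~\ref{thm:main}. For necessity, take $\ell$ and $Z$ from Theorem~\ref{thm:inverse}. Then $Z$ is symmetric with bandwidth $a=\ell b$, but it need not be unreduced. Below, ``bounded'' means uniformly over the family. As in the previous proof, the number of bad indices is bounded.

Let $J$ be a maximal interval of good indices and $j\in J$. Suppose that $Z$ vanishes below its $t$-th subdiagonal in columns $j-1$ and $j$. The $(j+t+1,j)$ entry of $[Z,A]$ then gives
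\[
 A_{j+t+1,j+t}\,Z_{j+t,j}=Z_{j+t+1,j+1}\,A_{j+1,j},
\]
where both entries of $A$ are nonzero. We apply this for $t=a,a-1,\dots,0$, stopping at the first subdiagonal that does not vanish, and use the symmetry of $Z$. After a bounded number of indices is removed from each end of $J$, one of two cases holds:
\begin{itemize}
\item[(a)] the principal submatrix $Z_{JJ}$ is unreduced of some bandwidth $1\le t_J\le a$;
\item[(b)] the rows of $Z$ indexed by $J$ are those of a multiple of $I$.
\end{itemize}

In case (b) we have $|J|\le2\ell$. Otherwise, take $j$ in the middle of $J$ and an $\ell$-closed space $\cS\ni e_j$ of dimension at most $\ell$. The restriction of $\cK_{\ell^2}(Z,\cS)$ to the coordinates in $J$ has dimension at most $\ell$. But by Lemma~\ref{lem:closed} this space contains $e_j,Ae_j,\dots,A^\ell e_j$, which are independent and supported in $J$.

Let $T=a!$. Define $\hat Z$ to be $(Z_{JJ})^{T/t_J}$ on each block $J\times J$ of type (a). Outside these blocks, let $\hat Z_{ij}=1$ if $|i-j|=T$ and $\hat Z_{ij}=0$ otherwise. Then $\hat Z$ is unreduced of bandwidth $T$. If $j$ lies in an interval of type (a), at distance more than $aT+b$ from its ends, then $[\hat Z,A_i]e_j=[Z^{T/t_J},A_i]e_j=0$ by \eqref{eq:leibniz}. Only a bounded number of indices remain, so the ranks of $[\hat Z,A_i]$ are bounded.
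\end{proof}

\section{Krylov methods with a fixed starting block}\label{sec:krylov}
We now turn to the generalized Sylvester equation treated in \cite{JMPR},
\begin{equation}\label{eq:sylv}
 \cT(X):=AX+XB^T-\sum_{i=1}^mN_iXM_i^T=C_1C_2^T .
\end{equation}
In this section (H1)--(H3) are not assumed. Closedness for $A$ refers to the $N_i$, and closedness for $B$ to the $M_i$.

\subsection{The starting block}
Let $\cU$ be the sum of the ranges of the $[A,N_i]$, and define $\cG^N_t$ like $\cG_t$ but with words in the $N_i$ only. The starting block proposed after \cite[Theorem~3.7]{JMPR} spans
\begin{equation}\label{eq:block}
 \cG^N_t(\Range C_1)+\cG^N_{t-1}(\cU).
\end{equation}
It is designed to capture the Neumann series up to order $t$. We show that a fixed $t$ suffices whenever a small closed subspace exists.

\begin{proposition}\label{prop:block}
Suppose that $\cS\supseteq\Range(C_1)$ is $\ell$-closed for $A$ and has dimension $\nu\ge1$. Let $\cS_0=\Range(C_1)+\cU$. Then $\cS'=\cG^N_{\nu-1}(\cS_0)$ is $(\nu^2+\nu)\ell$-closed for $A$. For $t=\nu$, the space \eqref{eq:block} contains $\cS'$ and has dimension at most $\nu(\nu\ell+1)$.
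\end{proposition}
\begin{proof}
The last sentence follows from Lemma~\ref{lem:closed}. Let $f_1,\dots,f_\nu$ be a basis of $\cS$ whose first $\nu_0$ vectors span $\cS_0$. Define $\Phi:\RR[x]^\nu\to\RR^n$ by $\Phi(p)=\sum_lp_l(A)f_l$. By \eqref{eq:closedB} there are $\Gamma_i\in\RR[x]^{\nu\times\nu}$ of degree at most $\ell$ with $N_if_l=\Phi(\Gamma_ie_l)$. By \eqref{eq:leibniz}, $N_i\Phi(p)-\Phi(\Gamma_ip)\in\cK_{\deg p}(A,\cU)$. Induction on the length of a nonempty word $u$ gives
\begin{equation}\label{eq:lift}
 u(N)f_l-\Phi(u(\Gamma)e_l)\in\cK_{|u|\ell}\bigl(A,\cG^N_{|u|-1}(\cU)\bigr).
\end{equation}

Let $\cM_t$ be the $\RR[x]$-module generated by the vectors $u(\Gamma)e_l$ with $|u|\le t$ and $l\le\nu_0$. Their union $\cM$ is free of rank at most $\nu$. For an irreducible polynomial $\pi$, the space $\cM/\pi\cM$ has dimension at most $\nu$ over $\RR[x]/(\pi)$. The images of $0,\cM_0,\cM_1,\dots$ in it increase strictly until they fill it. Hence $\cM=\cM_{\nu-1}+\pi\cM$ for every $\pi$, which forces $\cM=\cM_{\nu-1}$.

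For $|u|=\nu$ and $l\le\nu_0$, we can therefore write $u(\Gamma)e_l$ as a polynomial combination of the generators of $\cM_{\nu-1}$. This is a linear system with $\nu$ rows and entries of degree at most $\nu\ell$. It has a solution of degree at most $\nu^2\ell$, by a classical argument: choose a nonzero minor $\Delta$ of maximal size, reduce the unknowns outside its columns modulo $\Delta$, and recover the others by Cramer's rule. Applying $\Phi$ and \eqref{eq:lift} gives $u(N)f_l\in\cK_{(\nu^2+\nu)\ell}(A,\cS')$, as required.
\end{proof}

\subsection{Convergence of the projection method}
Let $A$ and $B$ be symmetric with spectra in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and put $\kappa=\lambda_+/\lambda_-$ and $\|Y\|_\cL^2=\langle AY+YB,Y\rangle$. We assume that, for some $\alpha,\beta>0$ and all $Y,Y'$,
\begin{equation}\label{eq:coercive}
 \langle\cT(Y),Y\rangle\ge\alpha\|Y\|_\cL^2,\qquad|\langle\cT(Y),Y'\rangle|\le\beta\|Y\|_\cL\|Y'\|_\cL .
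\end{equation}
If the ratio field of values in \cite[Proposition~3.2]{JMPR} lies in the disc of radius $\varrho<1$ about the origin, then \eqref{eq:coercive} holds with $\alpha=1-\varrho$ and $\beta=1+2\varrho$.

\begin{thm}\label{thm:galerkin}
Under these assumptions, let $\cS_1\supseteq\Range(C_1)$ and $\cS_2\supseteq\Range(C_2)$ be $\ell$-closed for $A$ and $B$, respectively. Choose
\begin{itemize}
\item[(a)] $\delta=\lceil\kappa^{1/4}\rceil$ and $q(x)=x^\delta$ (extended Krylov), or
\item[(b)] $\delta=\lceil\log_4\kappa\rceil+1$ and $q(x)=\prod_{t=0}^{\delta-1}(x+4^t\lambda_-)$ (rational Krylov).
\end{itemize}
Suppose that the left and right projection spaces contain
\begin{equation}\label{eq:spaces}
 q(A)^{-j}\cK_{j(2\delta+\ell)}(A,\cS_1)\qquad\text{and}\qquad q(B)^{-j}\cK_{j(2\delta+\ell)}(B,\cS_2).
\end{equation}
Then the Galerkin approximation $\hat X$ to \eqref{eq:sylv} exists and satisfies
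\[
 \|X-\hat X\|_\cL\le\frac{\sqrt3\,\beta}{\alpha}\Bigl(1-\frac{\alpha^2}{9\beta^2}\Bigr)^{j/2}\|X\|_\cL .
\]
\end{thm}
\begin{proof}
We first find $\phi(x,y)=p(x,y)/(q(x)q(y))$, with $p$ of degree at most $2\delta$ in each variable, such that $\frac12\le(x+y)\phi(x,y)\le\frac32$ on $[\lambda_-,\lambda_+]^2$.

In case (a), let $\mu=\sqrt{\lambda_-\lambda_+}$ and $\xi=(x+y)\bigl(1/\mu+\mu/(xy)\bigr)$. On the square, $\xi\in[4,4\sqrt\kappa]$. The Chebyshev polynomial $\psi$ of degree $\delta$ for this interval, normalized by $\psi(0)=1$, is bounded there by $2\exp(-2\delta/\kappa^{1/4})<\frac12$. Take $\phi=(1-\psi(\xi))/(x+y)$, a Laurent polynomial with exponents in $[-\delta,\delta]$.

In case (b), take the usual ADI function $\phi=(1-\zeta(x)\zeta(y))/(x+y)$, where $\zeta(x)=q(-x)/q(x)$. Its numerator vanishes for $y=-x$, so $\phi$ has the required form. Every point of $[\lambda_-,\lambda_+]$ is within a factor two of a shift, so $|\zeta|\le\frac13$ there.

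Let $\cP$ be the operator obtained from $\phi$ by letting $x$ and $y$ act as $Y\mapsto AY$ and $Y\mapsto YB$. The norm $\|Y\|_*^2=\langle\cP^{-1}Y,Y\rangle$ satisfies $\frac23\|Y\|_\cL^2\le\|Y\|_*^2\le2\|Y\|_\cL^2$. In its inner product, $\cP\cT$ has coercivity constant at least $\alpha/2$ and norm at most $3\beta/2$. With $h=2\alpha/(9\beta^2)$, we get $\|I-h\cP\cT\|_*\le\theta:=(1-\alpha^2/(9\beta^2))^{1/2}$. The iterates
\[
 Y_0=0,\qquad Y_{j+1}=Y_j+h\cP\bigl(C_1C_2^T-\cT(Y_j)\bigr)
\]
therefore satisfy $\|X-Y_j\|_\cL\le\sqrt3\,\theta^j\|X\|_\cL$.

The columns and rows of $Y_j$ lie in the spaces \eqref{eq:spaces}. Indeed, by Lemma~\ref{lem:closed}, $\cT$ raises the numerator degree by at most $\ell$, while $\cP$ raises it by at most $2\delta$ and contributes one factor $q^{-1}$. Thus $Y_j$ is in the trial space, and C\'ea's lemma, with constant $\beta/\alpha$, completes the proof.
\end{proof}

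Suppose in addition that $A$ and $B$ are unreduced, and that $m$, all bandwidths, the ranks of $C_1$ and $C_2$, and the ranks of $[A,N_i]$ and $[B,M_i]$ are bounded. Theorem~\ref{thm:band} and Proposition~\ref{prop:block} then show that a block \eqref{eq:block} of bounded width, and its analogue for $B$, serve for every $n$ and every tolerance. For fixed $\beta/\alpha$, the method of \cite{JMPR} reaches relative accuracy $\varepsilon$ in $O(\kappa^{1/4}\log(1/\varepsilon))$ steps, in exact arithmetic. This is the order known for the standard Lyapunov equation \cite{KS}. The rational version, suggested in the outlook of \cite{JMPR}, needs spaces of dimension $O(\log(2\kappa)\log(1/\varepsilon))$.

\section{Examples}\label{sec:ex}

\subsection{A layered medium}
Let $\omega_1\omega_2\cdots$ be a binary sequence in which every finite block that occurs does so infinitely often. Let $p(t)$ be the number of its distinct blocks of length $t$. Consider the $6$-admissible family
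\[
 A=\tridiag(-1,4,-1),\qquad N_1=\diag(\omega_1,\dots,\omega_n),\qquad n\ge1 .
\]
We claim that
\begin{equation}\label{eq:layer}
 g(k)\le(2k+1)p(2k+1)+2k,\qquad g(2k)\ge\sum_{t=0}^kp(t).
\end{equation}
A word of length at most $k$ has bandwidth $k$, and for $k<j\le n-k$ its $j$-th row is determined by $\omega_{j-k}\cdots\omega_{j+k}$. This gives the upper bound.

For the lower bound, choose for each block $v$ of length $k$ an index $j_v$ that immediately precedes an occurrence of $v$, with these indices more than $2k$ apart. Take $n$ large and $c=\sum_ve_{j_v}$. With $D_1=N_1$ and $D_0=I-N_1$, put $y_u=D_{u_t}A\cdots D_{u_1}Ac\in\cG_{2k}(c)$ for each block $u$ of length $t\le k$. Entry $j_v+t'$ of $y_u$ vanishes for $t<t'\le k$. For $t'=t$ it is nonzero exactly when $v$ begins with $u$. Hence the $y_u$ are independent.

Theorem~\ref{thm:twosided} and \eqref{eq:layer} give three different behaviours for large $j$:
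\begin{center}
\begin{tabular}{l|c|c}
sequence & $p(t)$ & $\log(1/\bs_j)$\\ \hline
periodic & bounded & $\asymp j$\\
Sturmian, e.g.\ Fibonacci & $t+1$ & $\asymp\sqrt j$\\
containing all blocks & $2^t$ & $\asymp\log j$
\end{tabular}
\end{center}
The second row shows that the exponent $1/2$ in Theorem~\ref{thm:gap} is optimal. The third shows that well-conditioned tridiagonal equations can have merely algebraic decay. In the first row, $\rank[A,N_1]$ is unbounded unless $\omega$ is constant, so one cannot insist on $Z=A$ in Theorem~\ref{thm:tridiag}. If the period is $a$, the matrix with ones on the diagonals $\pm a$ and zeros elsewhere serves as $Z$.

\subsection{The role of the hypotheses}\label{sec:sharp}
Commutators alone do not give exponential decay if the bandwidth is unbounded. Let $S=\tridiag(1,0,1)$, $A=4I-S$ and $N_1=T_L(S/2)$, where $T_L$ is the Chebyshev polynomial. Then $2N_1$ is an integer matrix and $[A,N_1]=0$. The family of all these equations is $6$-admissible. For $k<L$ and $n>kL$, the matrices $A^iN_1^j$ with $i+j\le k$ are polynomials in $S$ of distinct degrees below $n$. Applying them to $e_1$ shows that $g(k)=\binom{k+2}2$, and hence $\log(1/\bs_j)\asymp\sqrt j$. The threshold in Proposition~\ref{prop:linear} is therefore sharp as well.

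To see that (H3) cannot be omitted, let $A=\diag(x_1,\dots,x_n)$ with distinct $x_i\in[1,2]$, and let $N_1=e^{-A}$. Conditions (H1) and (H2) hold with $H=2$. The solution is $X_{ij}=c_ic_jf(x_i+x_j)$, where $f(x)=1/(x-e^{-x})$ is analytic near $[2,4]$. Polynomial approximation of $f$ shows that $\bs_j$ decays exponentially. However, the functions $x^ie^{-jx}$ with $i+j\le k$ form a Chebyshev system, so $g(k)=\binom{k+2}2$ for this family. Both the lower bound in \eqref{eq:twosided} and the implication from (i) to (iv) fail.

\section{Conclusions and outlook}\label{sec:conc}
For uniformly bounded and stable generalized Lyapunov equations with integer data, the worst-case singular value decay is governed by the growth function of the coefficients. Under \eqref{eq:transp}, the equations with exponential decay are exactly those with the low-rank commuting structure \eqref{eq:closed}, where the role that $A$ plays in \cite{JMPR} may be taken by a polynomial $Z$ in the coefficients.

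Three questions remain open. First, Theorem~\ref{thm:inverse} is proved by compactness and gives no explicit value of $\ell$. An effective version would allow a solver to search for $Z$ with a known cost. Second, we have not characterized linear growth by commutators when \eqref{eq:transp} fails, although Theorems~\ref{thm:twosided} and~\ref{thm:gap} still hold there. Third, $H$ typically grows under mesh refinement. The bounds \eqref{eq:twosided} remain valid, with $K=O(\log H)$, but Theorem~\ref{thm:main} does not classify decay that is uniform in the mesh size.

\end{document}
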